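# SIMULTANEOUS CONFIDENCE BANDS IN NONLINEAR REGRESSION WITH ANY NUMBER OF INTEGRATED REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the model $Y_t=g(X_t)+u_t$, where $X_t$ consists of $d\ge2$ unit root processes without drift or mutual cointegration, and $g$ has no additive or index structure. Suppose that the derivatives of $g$ of order $s$ are bounded by a known multiple of $|x|^{-\kappa}$, with $0<\kappa<s+1$. We construct a simultaneous confidence band whose width, at all observations after an arbitrarily small initial fraction of the sample, is of order
$$n^{-\kappa/(2s+2)}(\log n)^{\frac12+\frac13+\cdots+\frac1{s+1}},$$
whatever the value of $d$. It suffices that the regressors and the partial sums of the errors each admit a Brownian approximation with error of smaller order than the reciprocal of this width. Their joint law is unrestricted. In the Gaussian model the power of $n$ is minimax for every $d\ge2$, and the power of $\log n$ is minimax if also $d\ge s$. In that model, with $s=2$ and a regularly varying curvature bound, uniformly consistent estimation along the path is possible if and only if the bound is $o((\log|x|)^{-5/2})$. Under a joint Brownian approximation and undersmoothing, we also obtain a Gumbel limit for a local linear estimator, and hence bands of asymptotically exact level.

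*Key words and phrases:* Curse of dimensionality, endogeneity, Gumbel convergence, minimax rate, nonlinear cointegration, simultaneous confidence bands, transience.

## 1. Introduction

Since Engle and Granger (1987), long-run relations among trending series have usually been described by a linear equation with stationary errors. The linear theory accommodates any fixed number of integrated regressors. When the form of the relation is unknown, one is led to
$$Y_t=g(X_t)+u_t,\qquad t=1,\ldots,n,\tag{1.1}$$
where $(X_t)$ is a $d$-dimensional $I(1)$ process, $(u_t)$ is a weakly dependent error and $g$ is a smooth function.

For $d=1$ much is known. Karlsen *et al* (2007) and Wang and Phillips (2009) proved pointwise limit theorems for kernel estimators, and Chan and Wang (2014) and Duffy (2017) obtained uniform rates. Li *et al* (2017) found the Gumbel limit of the maximum deviation of the local linear estimator under exogeneity. Their theorem gives a simultaneous confidence band (SCB) for $g$ on an expanding interval. They point out that the restriction to one regressor limits the use of such bands, including in their own application.

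The obstacle is recurrence. A planar random walk makes only logarithmically many visits to a given neighbourhood, and for $d\ge3$ the walk is transient; see Myklebust *et al* (2012). Work on several regressors has therefore imposed structure on $g$: a parametric form (Park and Phillips, 2001), varying coefficients (Cai *et al*, 2009), additivity (Schienle, 2011) or a single index (Dong *et al*, 2016). We know of no earlier SCB or minimax uniform rate for a general smooth function of several integrated regressors.

Transience prevents us from learning $g$ at a fixed point. It need not prevent us from learning $g$ where the data are. After reaching a point, a random walk stays within distance $h$ of it for about $h^2$ steps, in every dimension. If the derivatives of order $s$ are at most $M$ there, a polynomial fit has bias $Mh^s$ and noise $1/h$, which balance at $M^{1/(s+1)}$. For powers, logarithms and smooth homogeneous functions, $M$ is small at the distance $\sqrt n$ where most observations lie. Li *et al* (2017) already bound the curvature of $g$ by an envelope $g_0(x)$. This paper determines, for regularly varying envelopes, when and how accurately uniform inference is possible with several regressors.

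Our band is built from sums of residuals over time. Put $\ell=\log n$ and $k=\lceil\ell\rceil$. For a sequence $y=(y_t)$ define
$$\|y\|_{a,q}^2=\frac1q\sum_{b=1}^k\Big(\sum_{t=a+(b-1)q+1}^{a+bq}y_t\Big)^2,\qquad \|y\|_*=\max_{a,q}\|y\|_{a,q}.\tag{1.2}$$
The maximum is over integers $a\ge0$ and $q\ge q_n$ with $a+kq\le n$, where $q_n$ is a minimal block length. Write $f(X)$ for the sequence $(f(X_t))$. Given a smoothness class $\mathcal G$ and a noise level $\omega$, let
$$\mathcal C_n=\big\{f\in\mathcal G:\ \|Y-f(X)\|_*\le4\omega\sqrt\ell\,\big\},\qquad I_\beta(x)=\Big[\inf_{f\in\mathcal C_n}\partial^\beta f(x),\ \sup_{f\in\mathcal C_n}\partial^\beta f(x)\Big].\tag{1.3}$$
The band for $g$ is $I_0$, and the other $I_\beta$ are bands for its partial derivatives. The event $g\in\mathcal C_n$ concerns the errors alone, so endogeneity does not affect coverage. The width is controlled by the geometry of the regressor path alone.

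Under the Brownian approximations of Section 2, we show that the width along the path is of order $M^{1/(s+1)}\ell^{1/2+\cdots+1/(s+1)}$. The harmonic sum arises because the derivatives are bounded one order at a time, each step costing its own power of $\ell$. In the Gaussian model with $d\ge\max(s,2)$, none of these costs can be avoided. Somewhere in the sample the walk runs quickly along the zero set of $x_1\cdots x_{s-1}$, and a perturbation of that shape is then almost invisible.

Confidence sets defined by multiscale residuals are due to Dümbgen (2003) and Davies *et al* (2009), among others. Adaptation to the intrinsic dimension of independent designs appears in Bickel and Li (2007). Reading derivatives from the roughness of a path is in the spirit of Hairer and Pillai (2013). Our lower bound combines the classical many-bumps method (Stone, 1982) with fast passages of the kind that produce the thin points of Dembo *et al* (2000). The main new ingredients are the inequality in Proposition 3 and the construction showing that it is sharp.

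Section 2 gives the conditions and the upper and lower bounds. Section 3 treats unknown tuning quantities and bands of exact level, and Section 4 contains examples. All proofs are in Section 5, and Section 6 concludes.

## 2. Main results

Fix integers $d,s\ge1$. Write $|D^jf|=\max_{|\beta|=j}|\partial^\beta f|$, and let $\mathbb B(x,h)$ be the closed ball with centre $x$ and radius $h$. The approximations below may be constructed on enlarged probability spaces and may depend on $n$. The law of $(X_t,u_t)$ does not depend on $g$.

**(C1)** [Regressor process] There is a $d$-dimensional Brownian motion $B$ with nonsingular covariance matrix $\Sigma$ such that $\max_{0\le t\le n}|X_t-B(t)|=O_P(\delta_n)$.

**(C2)** [Errors] We have $\max_{t\le n}|\sum_{i\le t}(u_i-e_i)|=O_P(\delta_n)$, where $(e_t)$ is adapted to some filtration $(\mathcal F_t)$ and $\mathsf E[\exp(ze_t)\mid\mathcal F_{t-1}]\le\exp(z^2\omega^2/2)$ for all real $z$. Here $\omega>0$ is a constant.

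**(C3)** [Block length] The integers $q_n\ge1$ satisfy $\delta_n^2/q_n\to0$ and $kq_n\le n$.

**(C4)** [Regression function] An envelope $g_0:\mathsf R^d\to(0,\infty]$ is finite on an open set $\Omega$ and infinite elsewhere. The class $\mathcal G$ consists of the measurable functions $f$ that are $C^s$ on $\Omega$ and satisfy $|D^sf|\le g_0$ there. We assume $g\in\mathcal G$.

**(C5)** [Envelope] $g_0(x)=\psi(|x|)$, where $\psi$ is nonincreasing, finite on $(0,\infty)$ and regularly varying at infinity with index $-\kappa$, $0\le\kappa<s+1$. We write $M_n=\psi(\sqrt n)$.

**Remark 1.** Condition **(C2)** holds if the partial sums of $(u_t)$ are within $O_P(\delta_n)$ of $\omega$ times a standard Brownian motion. It also holds for errors $\sigma(X_t)e_t$ with bounded $\sigma$ and $e_t$ sub-Gaussian given $X_t$ and the past. No condition links **(C1)** and **(C2)**. We allow $\delta_n=0$, meaning exact equality. The case $s=2$ of **(C4)** corresponds to the smoothness assumed by Li *et al* (2017).

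For $M>0$ and $0\le j\le s$, define
$$\gamma_j=\sum_{i=j+2}^{s+1}\frac1i,\qquad w_j=M^{-1/(s+1)}\ell^{-\gamma_j},\qquad r_j=w_j^{-(j+1)},\qquad h_j=\ell w_j.\tag{2.1}$$
We write $r_j(M)$, and so on, to show the dependence on $M$. In particular, $r_0=M^{1/(s+1)}\ell^{\gamma_0}$. The $w_j$ increase with $j$, and
$$r_s=M,\qquad r_j=r_{j+1}h_j.\tag{2.2}$$
Call $M$ *admissible* if $w_0(M)^2\ge q_n$ and $h_{s-1}(M)\le\sqrt n$. Let $|I|$ denote the length of an interval $I$.

**Theorem 1.** *Assume (C1)–(C4). There are constants $R,C$ depending only on $d,s,\Sigma,\omega$, and events that do not depend on $g$ and have probability tending to one, on which the following hold.*

(i) *We have $\partial^\beta g(x)\in I_\beta(x)$ for all $x\in\Omega$ and $|\beta|<s$.*

(ii) *Let $1\le t\le n$, and let $M$ be any admissible value with $g_0\le M$ on $\mathbb B(X_t,Rh_{s-1}(M))$. Then*
$$|I_\beta(x)|\le C\,r_{|\beta|}(M)\qquad\text{for }|x-X_t|\le h_{|\beta|}(M),\ |\beta|<s.$$

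*If, in addition, $d\ge2$, (C5) holds and $q_nr_0(M_n)^2\to0$, then for every $\tau\in(0,1)$, uniformly in $g\in\mathcal G$,*
$$\max_{\tau n\le t\le n}|I_\beta(X_t)|=O_P\big(r_{|\beta|}(M_n)\big).\tag{2.3}$$

**Remark 2.** The coverage tends to one, so the band is valid at every level, and no undersmoothing is needed. A block length suitable for (2.3) exists whenever $(1+\delta_n)r_0(M_n)\to0$. The dimension enters only through constants. All $d$ marginal effects are covered when $s\ge2$, although the data lie near a set of dimension two. Part (ii) covers a tube around the path, including a neighbourhood of the forecast origin $X_n$.

We next show that (2.3) is optimal. By the *Gaussian model* we mean (1.1) with $X_0=0$, i.i.d. $\mathsf N(0,I_d)$ increments $X_t-X_{t-1}$, and i.i.d. $\mathsf N(0,1)$ errors independent of the regressors. It satisfies **(C1)**–**(C3)** with $\delta_n=0$ and $q_n=1$. Put $\nu=\min(d,s)$ and, for $0\le j<\nu$,
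$$\gamma_j^*=1-\frac{\nu}{s+1}+\sum_{i=j+2}^{\nu}\frac1i,\qquad r_{jn}^*=\Big[\min\big\{M_n^{1/(s+1)},\ell^{-\gamma_0}\big\}\,\ell^{\gamma_j^*}\Big]^{j+1}.$$
We have $\gamma_j^*\le\gamma_j$, with equality when $d\ge s$. Thus $r^*_{jn}=r_j(M_n)$ when $d\ge s$ and $r_0(M_n)\le1$.

**Theorem 2.** *Consider the Gaussian model with $d\ge2$, and assume (C4) and (C5). For every $\varepsilon\in(0,1)$ there are $c,\tau>0$ such that, for $0\le j<\nu$,*
$$\liminf_{n\to\infty}\ \inf_{\widehat g_j}\ \sup_{g\in\mathcal G}\ \mathsf P\Big\{\max_{\tau n\le t\le n}\big|\widehat g_j(X_t)-\partial_1\cdots\partial_jg(X_t)\big|\ge c\,r_{jn}^*\Big\}\ge1-\varepsilon.$$
*The infimum is over all estimators, and the target for $j=0$ is $g$.*

Applying Theorem 2 to the midpoint of a band shows that no band with uniform coverage $1-\alpha$ can have worst-case width of smaller order. The two theorems also decide when uniform estimation is possible at all.

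**Corollary 1.** *Consider the Gaussian model with $d\ge\max(s,2)$, and assume (C4) and (C5). There is an estimator such that $\max_{\tau n\le t\le n}|\widehat g(X_t)-g(X_t)|\to0$ in probability, uniformly in $g\in\mathcal G$ and for every $\tau\in(0,1)$, if and only if*
$$\psi(x)(\log x)^{(s+1)\gamma_0}\to0\qquad\text{as }x\to\infty.\tag{2.4}$$

**Remark 3.** For $s=2$ the results are sharp for every $d\ge2$. The minimax rate is $M_n^{1/3}(\log n)^{5/6}$, and (2.4) reads $\psi(x)(\log x)^{5/2}\to0$. Some decay of the envelope is therefore necessary. For $2\le d<s$, the bounds for $g$ agree in the power of $M_n$ and differ in the power of $\log n$. We do not determine the latter in that case.

## 3. Construction of SCBs

The band (1.3) requires $\omega$. Let $\widetilde g$ be any member of the set $\mathcal C_n$ computed with $\ell$ in place of $\omega$. Let $\widehat\omega^2$ be the average of $q_n^{-1}\big(\sum_{t\in J}[Y_t-\widetilde g(X_t)]\big)^2$ over the last $\lfloor n/(2q_n)\rfloor$ disjoint blocks $J$ of length $q_n$.

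**Proposition 1.** *Let $d\ge2$ and assume (C1)–(C5), with $(e_t)$ i.i.d. $\mathsf N(0,\omega^2)$. If $q_n\ell^2r_0(M_n)^2\to0$, then $\widehat\omega\to\omega$ in probability, uniformly in $g\in\mathcal G$. Parts (i) and (ii) of Theorem 1 then hold for the band computed with $\widehat\omega$, with probability tending to one uniformly in $g$, and (2.3) holds as well.*

**Remark 4.** The band also uses the envelope, as honest bands generally must (Low, 1997). Estimation does not need it. Fix $t$. Take the smallest admissible power of two, $\widehat M$, for which some $f$ has $\|Y-f(X)\|_*\le4\omega\sqrt\ell$ and $|D^sf|\le\widehat M$ on $\mathbb B(X_t,\ell h_{s-1}(\widehat M))$. Estimate $g(X_t)$ by $f(X_t)$. If $g$ itself qualifies with the value $M$, then $\widehat M\le M$, and Proposition 3 below, applied to $f-g$, bounds the error by $Cr_0(M)$. Under the conditions of (2.3), the rate $r_0(M_n)$ is thus attained without using $\psi$.

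The band (1.3) is conservative, and its endpoints solve convex programs. For $s=2$ we now give a closed-form band of asymptotically exact level. It needs one condition on the joint law.

**(C6)** [Joint approximation] There are $\lambda\in\mathsf R^d$, $\varsigma>0$ and a standard Brownian motion $W$, independent of $B$, such that $\max_{t\le n}|\sum_{i\le t}u_i-\lambda'B(t)-\varsigma W(t)|=O_P(\delta_n)$.

Fix $\tau\in(0,1)$ and a block length $q$. Put $k'=\lceil\ell^4\rceil$, $N=\lfloor(1-\tau)n/(k'q)\rfloor$ and $t_i=n-ik'q$. For $1\le i\le N$ proceed as follows.

1. Divide the window $(t_i,t_i+k'q]$ into $k'$ blocks of length $q$. Compute the block means $\bar Y_b,\bar X_b$ and the increments $V_b=X_{t_i+bq}-X_{t_i+(b-1)q}$.
2. Regress $\bar Y_b$ on $(1,\bar X_b,V_b)$ by least squares. Let $\widehat a_i$ and $\widehat b_i$ be the coefficients of $1$ and $\bar X_b$.
3. Put $\widehat g_i(x)=\widehat a_i+\widehat b_i'x$, and let $\widehat s_i(x)$ be its classical standard error.

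Adding $V_b$ to remove endogeneity follows Vogelsang and Wagner (2014) and Hwang and Sun (2018), who treat linear models. Within a window, the band is that of Working and Hotelling (1929). For a radius factor $\varrho_n$, define
$$\Delta_n=\max_{i\le N}\ \sup_{|x-X_{t_i}|\le\varrho_n\sqrt q}\big|\widehat g_i(x)-g(x)\big|\big/\widehat s_i(x).$$

**Theorem 3.** *Let $d\ge2$ and $s=2$, and assume (C1) and (C4)–(C6). Suppose that $q\to\infty$, that $\varrho_n$ grows faster than every power of $\log n$, and that $\delta_n\varrho_n=O(\sqrt q)$ and $M_nq^{3/2}\varrho_n^3=O(1)$. Then, uniformly in $g\in\mathcal G$ and for each real $z$,*
$$\mathsf P\{\Delta_n^2\le c_N+2z\}\to e^{-e^{-z}},\qquad c_N=2\log N+(d-1)\log\log N-2\log\Gamma\Big(\frac{d+1}2\Big).$$

With $z_\alpha=-\log(-\log(1-\alpha))$, the intervals
$$\widehat g_i(x)\pm(c_N+2z_\alpha)^{1/2}\,\widehat s_i(x),\qquad|x-X_{t_i}|\le\varrho_n\sqrt q,\quad i\le N,\tag{3.1}$$
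therefore form an SCB of asymptotic level exactly $1-\alpha$. The proof shows that, with probability tending to one, each ball contains all observations of its window. At those observations the width is at most $q^{-1/2}$ times a power of $\log n$. If $\delta_n$ permits $\varrho_n=n^{o(1)}$ and $q\asymp M_n^{-2/3}\varrho_n^{-2}$, this is within a factor $n^{o(1)}$ of the minimax rate.

## 4. Examples

**Example 1.** Let $g$ be smooth away from the origin and homogeneous of degree $a$, with $-1<a<s$. Then $|D^sg(x)|\le C|x|^{a-s}$, so $\kappa=s-a$ and
$$r_0(M_n)\asymp n^{-(s-a)/(2s+2)}(\log n)^{\gamma_0}.$$
Under constant returns to scale ($a=1$) and with $s=2$, this is $n^{-1/6}(\log n)^{5/6}$ for any number of regressors. As $s$ grows, the power of $n$ approaches the parametric value $-1/2$. The function $\log(1+|x|^2)$ behaves as in the case $a=0$. Cobb–Douglas and CES functions are smooth only inside an orthant. For them, Theorem 1(ii) gives the same rate at observations whose distance from its boundary is of order $\sqrt n$.

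**Example 2.** Let $X_0=0$ and $(X_t'-X_{t-1}',u_t)'=\sum_{j\ge0}\Phi_j\eta_{t-j}$, where the $\eta_t$ are i.i.d. centred vectors with $p>2$ moments. Assume that $\sum_jj\|\Phi_j\|<\infty$ and that the long-run covariance matrix is nonsingular. The Beveridge–Nelson decomposition (Phillips and Solo, 1992) and the strong approximations of Einmahl (1987, 1989) give **(C1)**, **(C2)** and **(C6)** with $\delta_n=n^{1/p}$. The errors may be serially correlated and endogenous. The bound (2.3) is available if $p\kappa>2s+2$. In Example 1, any $p>2$ suffices once $s$ is large enough.

## 5. Proofs of the main results

Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$. Theorem 1 rests on two propositions, one about the errors and one about the regressors.

**Proposition 2.** *Under (C2) and (C3), $\mathsf P\{\|u\|_*\le3.9\,\omega\sqrt\ell\}\to1$.*

**Proposition 3.** *Assume (C1) and (C3). There are constants $R\ge1$ and $C$, depending only on $d,s,\Sigma$, such that the following holds with probability tending to one. For every $1\le t\le n$, every admissible $M$, every $A>0$ and every function $f$ that is $C^s$ near $\mathbb B(X_t,Rh_{s-1})$ and satisfies*
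$$\|f(X)\|_*\le A\sqrt\ell,\qquad|D^sf|\le AM\ \text{ on }\mathbb B(X_t,Rh_{s-1}),$$
*we have $|D^jf|\le CAr_j$ on $\mathbb B(X_t,Rh_j)$ for $0\le j<s$.*

**Proof of Theorem 1.** Since $Y-g(X)=u$, Proposition 2 gives $g\in\mathcal C_n$, and hence (i). The difference $f$ of two members of $\mathcal C_n$ has $\|f(X)\|_*\le8\omega\sqrt\ell$ and $|D^sf|\le2g_0$. Proposition 3 with $A=\max(8\omega,2)$ gives (ii).

For (2.3), note that $1/r_0(M_n)$ and $h_{s-1}(M_n)$ are both $n^{\kappa/(2s+2)+o(1)}=o(\sqrt n)$. In particular, $\delta_n=o(\sqrt n)$. Brownian motion in dimension $d\ge2$ does not return to the origin, so
$$\lim_{\xi\downarrow0}\liminf_{n\to\infty}\mathsf P\Big\{\min_{\tau n\le t\le n}|X_t|\ge2\xi\sqrt n\Big\}=1.\tag{5.1}$$
For fixed $\xi$, the value $M=\psi(\xi\sqrt n)\sim\xi^{-\kappa}M_n$ is admissible. On the event in (5.1), it bounds $g_0$ on all the balls in (ii) with $t\ge\tau n$. This proves (2.3). □

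**Proof of Proposition 2.** Fix $(a,q)$, and let $Z_b$ be the sum of $e_t$ over the $b$th block, divided by $\omega\sqrt q$. Conditionally on the past of that block, $\mathsf E\exp(zZ_b)\le\exp(z^2/2)$. Integrating over $z\sim\mathsf N(0,1/2)$ bounds the conditional expectation of $\exp(Z_b^2/4)$ by $\sqrt2$. Hence
$$\mathsf P\{\|e\|_{a,q}^2>14\omega^2\ell\}\le2^{k/2}n^{-7/2}\le2n^{-3}.$$
There are at most $n^2$ pairs $(a,q)$. Finally, $\|u-e\|_*=O_P(\delta_n\sqrt{k/q_n})=o_P(\sqrt\ell)$ and $\sqrt{14}<3.9$. □

To prove Proposition 3 we need a geometric lemma. For a polynomial $P$ on $\mathsf R^d$, put $\|P\|=\max_\beta|\partial^\beta P(0)|$. A *group* is a run of $m$ consecutive blocks $J_1,\ldots,J_m$ of length $q$, starting just after some time $a'$. It is *$(R_0,c_0)$-regular* if $|X_t-X_{a'}|\le R_0\sqrt q$ throughout the group and
$$\sum_{b=1}^m\Big[\frac1q\sum_{t\in J_b}P\Big(\frac{X_t-X_{a'}}{\sqrt q}\Big)\Big]^2\ge c_0^2\|P\|^2\tag{5.2}$$
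for every polynomial $P$ of degree less than $s$.

**Lemma 1.** *Assume (C1) and (C3). There are constants $m,R_0,c_0$, depending only on $d,s,\Sigma$, such that the following holds with probability tending to one, where $K=24m$. For all integers $a\ge0$ and $q\ge q_n$ with $a+Kkq\le n$:*

(a) *$|X_t-X_{t'}|\le R_0\ell\sqrt q$ for all $t,t'\in[a,a+Kkq]$;*

(b) *at least half of the $24k$ consecutive groups that make up $(a,a+Kkq]$ are $(R_0,c_0)$-regular.*

**Proof.** Suppose first that $X_t=B(t)$. Let $D$ be the dimension of the space of polynomials of degree less than $s$. Evaluate the $D$ monomials at the positions of $B$ at $D$ distinct times in $(0,1]$. The resulting determinant is a nonzero polynomial in a random vector that has a density, so it is almost surely nonzero. Thus no nonzero $P$ vanishes on $B([0,1])$. By compactness,
$$\inf_{\|P\|=1}\int_0^1P(B(z))^2\,dz>0\quad\text{a.s.}$$
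By uniform continuity of $B$, almost surely as $m\to\infty$,
$$\frac1m\sum_{b=1}^m\Big[\frac1q\sum_{i=(b-1)q+1}^{bq}P\Big(B\Big(\frac i{mq}\Big)\Big)\Big]^2\to\int_0^1P(B(z))^2\,dz,$$
uniformly in $q\ge1$ and $\|P\|=1$. Now use Brownian scaling and the inequality $\|P(\sqrt m\,\cdot)\|\ge\|P\|$. We obtain $m,R_0,c_0$ such that, for every $q\ge1$, a group is $(R_0-1,2c_0)$-regular with probability at least $3/4$.

Disjoint groups are independent. By Hoeffding's inequality, fewer than half of $24k$ groups are regular with probability at most $e^{-3k}\le n^{-3}$. After enlarging $R_0$, the Gaussian maximal inequality shows that (a), with $R_0-1$ in place of $R_0$, fails with probability at most $Cn^{-3}$. A union bound over $(a,q)$ proves the lemma for $B$ with the constants $(R_0-1,2c_0)$.

In general, $\max_t|X_t-B(t)|/\sqrt{q_n}\to0$ in probability. Polynomials of degree less than $s$ with $\|P\|=1$ are uniformly Lipschitz on $\mathbb B(0,R_0)$. Hence the conclusions pass to $X$ with the constants $(R_0,c_0)$. □

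**Proof of Proposition 3.** Work on the event of Lemma 1 and put $R=2R_0$. By homogeneity we may take $A=1$. We argue by downward induction on $j$. Suppose that
$$|D^{j+1}f|\le C_{j+1}r_{j+1}\quad\text{on }\mathbb B_j:=\mathbb B(X_t,Rh_j).\tag{5.3}$$
This holds for $j=s-1$, because $r_s=M$.

Put $q=\lceil w_j^2\rceil$. Admissibility gives $q_n\le q\le2w_j^2$ and $Kkq\le2Kkn/\ell^2\le n$. Choose a stretch $(a,a+Kkq]\subset(0,n]$ that contains $t$. By Lemma 1(a), $X_a$ and all observations in the stretch lie in $\mathbb B_j$.

Let $\bar f_b$ be the mean of $f(X)$ over block $b$. The stretch consists of $K$ runs of $k$ blocks, so $\sum_bq\bar f_b^2\le K\ell\le Kk$. It contains at least $12k$ regular groups. One of them, starting just after time $a'$ say, therefore satisfies
$$\sum_{b\text{ in the group}}q\bar f_b^2\le K/12.\tag{5.4}$$

Let $P$ be the Taylor polynomial of degree $j$, at the origin, of $x\mapsto\sqrt q\,f(X_{a'}+\sqrt q\,x)$. The ball $\mathbb B_j$ is convex. By (5.3) and (2.2), the Taylor remainder at the observations of the group is at most
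$$Cr_{j+1}q^{(j+2)/2}\le C'r_{j+1}w_j^{j+2}=C'/\ell.$$
Together with (5.2) and (5.4), this gives $\|P\|\le C$. In particular,
$$|D^jf(X_{a'})|\le Cq^{-(j+1)/2}\le Cr_j.$$
By (5.3), each derivative of order $j$ varies over $\mathbb B_j$ by at most $Cr_{j+1}h_j=Cr_j$. Hence $|D^jf|\le C_jr_j$ on $\mathbb B_j$. Since $\mathbb B_{j-1}\subset\mathbb B_j$, the induction continues. □

**Proof of Proposition 1.** By Proposition 2, with probability tending to one $g$ belongs to the set that defines $\widetilde g$. Apply Proposition 3 to $\widetilde g-g$ with $A=8\ell$, and use (5.1). This gives $\max_{n/2\le t\le n}|\widetilde g(X_t)-g(X_t)|=O_P(\ell r_0(M_n))$.

Each normalized block sum of residuals therefore equals the corresponding sum of the $e_t$, up to a uniform error $O_P(\delta_n/\sqrt{q_n}+\sqrt{q_n}\,\ell r_0(M_n))=o_P(1)$. The latter sums are i.i.d. $\mathsf N(0,\omega^2)$, and their number tends to infinity. Hence $\widehat\omega\to\omega$. With probability tending to one, $3.9\,\omega\le4\widehat\omega\le5\omega$, and the proof of Theorem 1 applies. □

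**Proof of Theorem 2.** Write $X_t=B(t)$ for a standard Brownian motion $B$, and let $\mathbf e_1,\ldots,\mathbf e_d$ be the coordinate vectors. Put
$$\epsilon_0=\frac{s+1-\kappa}{4s+4},\qquad\vartheta=\frac{\varepsilon\epsilon_0}8.$$
Let $T(y)$ be the first time at which the $\nu$th coordinate of $B$ equals $y$. Choose $\xi\in(0,1)$ so small that the event
$$\mathcal A=\Big\{T(\xi\sqrt n)\ge\xi^3n,\quad T(2\xi\sqrt n)\le n,\quad\sup_{t\le n}|B(t)|\le\sqrt n/\xi\Big\}$$
has probability at least $1-\varepsilon/2$. By scaling, this probability does not depend on $n$. We take $\tau=\xi^3$.

*Step 1: the prior.* Let $L=\lceil\eta\ell\rceil$, where $\eta\in(0,1/2)$ is chosen in Step 2. Define
$$M=\min\{\psi(3\sqrt n/\xi),\ \ell^{-(s+1)\gamma_0}\},\qquad\rho=(L^\nu/M)^{1/(s+1)},$$
$$v_{\nu-1}=\rho/L,\qquad v_j=v_{j+1}L^{-1/(j+2)}\quad(0\le j\le\nu-2),\qquad\rho_j=Lv_j.$$
Downward induction on $j$ gives
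$$b_j:=M\rho^{s-\nu}\rho_j\cdots\rho_{\nu-1}=v_j^{-(j+1)}=\big(M^{1/(s+1)}L^{\gamma_j^*}\big)^{j+1}.\tag{5.5}$$
Consequently $b_j\asymp r_{jn}^*$ and $1\le v_0\le\cdots\le v_{\nu-1}$. Moreover, $\rho\le n^{1/2-\epsilon_0}$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[-2,2]^d$ and supported in $[-3,3]^d$. Put
$$\phi(x)=c_1M\rho^{s-\nu+1}\,x_1\cdots x_{\nu-1}\,\chi(x/\rho).$$
Here $c_1=c_1(d,s)>0$ is small enough that $|D^s\phi|\le M$. Our prior is
$$g=\sum_{\mathbf c}\theta_{\mathbf c}\,\phi(\cdot-\mathbf c),$$
where $\mathbf c$ runs over the points of $8\rho\mathsf Z^d$ with $|\mathbf c|\le2\sqrt n/\xi$, and the $\theta_{\mathbf c}$ are independent uniform signs. The summands are supported in the disjoint cubes $\mathbf c+[-3\rho,3\rho]^d$, so $g\in\mathcal G$.

*Step 2: an uninformative route through a cube.* In this step distances are in the maximum norm. Put $z_j=\sum_{i=j}^{\nu-2}\rho_i\mathbf e_{i+1}$ for $0\le j\le\nu-1$, so that $z_{\nu-1}=0$. Let $y$ be any point with $y_\nu\in(-16\rho,-8\rho]$ and $|y_i|\le4\rho$ for $i\ne\nu$. Consider the route
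$$y\to-4\rho\mathbf e_\nu\to z_{\nu-1}\to\cdots\to z_1\to z_0\to z_1\to\cdots\to z_{\nu-1}\to6\rho\mathbf e_\nu.$$
A leg joining $z_j$ and $z_{j+1}$ has type $j$, and the other three legs have type $\nu-1$. A leg of type $j$ has length at most $12Lv_j$. A path *follows* such a leg if, during $Lv_j^2$ units of time, it stays within $v_j$ of the point that traverses the leg at constant speed, and it finishes within $v_0/2$ of the end of the leg.

Consider Brownian motion with a drift of norm at most $12$, started in $[-1/2,1/2]^d$ and killed on leaving $(-1,1)^d$. Its density at time one is bounded below on $[-1/2,1/2]^d$ by a constant depending only on $d$. This follows from Girsanov's formula and the positivity and continuity of the Dirichlet heat kernel. Rescale by $v_j$ and apply this bound to $L$ successive unit intervals. Started within $v_0/2$ of the beginning of a leg of type $j$, the path $B$ then follows that leg with probability at least $c^L(v_0/v_j)^d$. There are $2\nu+1$ legs, and $v_j/v_0\le L^\nu$. Hence
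$$\mathsf P_y\{B\text{ follows the whole route}\}\ge e^{-C_1L},\qquad C_1=C_1(d,s).\tag{5.6}$$

Suppose that the route is followed. On the first leg, $\phi=0$. On any other leg of type $j$, the first $j$ coordinates are at most $v_j$ in absolute value, and coordinate $i+1$ is at most $2\rho_i$ for $j\le i\le\nu-2$. By (5.5), $|\phi|\le Cb_jv_j^j=C/v_j$ there. The leg contains at most $2Lv_j^2$ integer times. Therefore
$$\sum_{\text{integer }t\text{ on the route}}\phi(B(t))^2\le C_2L,\qquad C_2=C_2(d,s).\tag{5.7}$$

On the way out, a leg of type $j$ starts at $z_j$. Its first $v_j^2\ge1$ units of time contain an integer $t$, and $B(t)$ is then within $13v_j$ of $z_j$. For $L\ge26$, the cutoff equals one near that point, and coordinate $i+1$ is at least $\rho_i/2$ for $j\le i\le\nu-2$. Thus
$$\partial_1\cdots\partial_j\phi(B(t))\ge c_12^{-\nu}b_j.\tag{5.8}$$
We now fix $\eta$ so that $\max(C_1,C_2)\eta\le\vartheta/4$.

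*Step 3: many cubes are visited only along the route.* Put $J=\lfloor n^\vartheta\rfloor$, $\Lambda=\xi\sqrt n/J$ and $T_i=T(\xi\sqrt n+i\Lambda)$ for $i\ge0$. Since $\vartheta<\epsilon_0$, we have $\Lambda/\rho\to\infty$. At time $T_i$, choose $\mathbf c_i\in8\rho\mathsf Z^d$ so that $B(T_i)-\mathbf c_i$ is a permitted starting point $y$. The cube at $\mathbf c_i$ has not been visited before $T_i$, because it lies beyond the record level. These cubes are distinct.

Let $\pi$ be the projection onto the $\nu$th coordinate and one other coordinate; this uses $d\ge2$. The projected cube lies in the disc of radius $5\rho$ about $\pi\mathbf c_i$. Call attempt $i$ a *success* if $B-\mathbf c_i$ follows the route from time $T_i$, and the Euclidean distance $|\pi(B-\mathbf c_i)|$ then reaches $\Lambda/2$ before $5\rho$. A successful attempt ends before $T_{i+1}$.

Planar Brownian motion started at radius $r\in(r',r'')$ reaches radius $r''$ before $r'$ with probability $\log(r/r')/\log(r''/r')$. At the end of the route the radius is at least $5.5\rho$. By (5.6) and the strong Markov property, each attempt succeeds, given the past, with probability at least
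$$c\,e^{-C_1L}/\ell\ge c'n^{-\vartheta/4}/\ell.$$
Put $K_n=\lceil n^{\vartheta/2}\rceil$. Comparison with a binomial variable shows that, with probability tending to one, the first $K_n$ successes occur among the attempts $i<J$.

Call a success *spoiled* if $|\pi(B-\mathbf c_i)|$ afterwards returns to $5\rho$ before reaching $\ell\sqrt n$. Given the past at the end of the success, this has probability
$$\frac{\log(2\ell\sqrt n/\Lambda)}{\log(\ell\sqrt n/(5\rho))}\le\frac{2\vartheta}{\epsilon_0}=\frac\varepsilon4.$$
By Markov's inequality, more than half of the first $K_n$ successes are spoiled with probability at most $\varepsilon/2$.

On $\mathcal A$, the successful attempts with $i<J$ take place during $[\tau n,n]$. Their cubes belong to the prior, and the distance $\ell\sqrt n$ is not reached by time $n$. So, with probability at least $1-\varepsilon-o(1)$, there is a set $S$ of at least $K_n/2$ cubes, determined by $B$, with the following properties. Each $\mathbf c\in S$ satisfies
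$$E_{\mathbf c}:=\sum_{t\le n}\phi(X_t-\mathbf c)^2\le C_2L,$$
and (5.8) holds for $\phi(\cdot-\mathbf c)$ at some integer time in $[\tau n,n]$.

*Step 4: the signs cannot all be recovered.* Condition on such a path $B$. Observations in different cubes are independent, and those in a cube depend only on its own sign. With $\Phi$ the standard normal distribution function, the largest probability of guessing all the signs in $S$ correctly is
$$\prod_{\mathbf c\in S}\Phi\big(\sqrt{E_{\mathbf c}}\big)\le\big(1-c\,e^{-C_2L}\big)^{K_n/2}\le\exp\big(-c'n^{\vartheta/4}\big)\to0.$$
By (5.8), an estimator whose error is below $c_12^{-\nu}b_j$ at all times in $[\tau n,n]$ recovers all these signs. Under the prior, its maximal error is therefore at least $c_12^{-\nu}b_j$ with probability at least $1-\varepsilon-o(1)$. The supremum over $\mathcal G$ is at least the prior average, and $b_j\asymp r^*_{jn}$. □

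**Proof of Corollary 1.** Condition (2.4) is equivalent to $r_0(M_n)\to0$. If it holds, use the midpoint of $I_0$ and Theorem 1 with $q_n=1$. If it fails, $r_{0n}^*=\min\{r_0(M_n),1\}$ does not tend to zero, and Theorem 2 applies. □

**Proof of Theorem 3.** Call a quantity *moderate* if it is $O_P(\ell^K)$ for some constant $K$, and *negligible* if it is $O_P(\ell^K/\varrho_n)$ for some $K$. Both bounds are understood uniformly over windows, blocks and $g\in\mathcal G$. The assumptions give $\varrho_n\sqrt q=O(n^{\kappa/6+o(1)})$. Hence $N\to\infty$ and, by (5.1), $g_0=O_P(M_n)$ on all the balls. The extent of each window, divided by $\sqrt q$, is moderate. So, with probability tending to one, each ball contains its window.

In window $i$, rescale the regression to have response $\sqrt q\,\bar Y_b$ and a design matrix $Z_i$ with rows
$$\big(1,\ (\bar X_b-X_{t_i})'/\sqrt q,\ V_b'/\sqrt q\big).$$
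This does not change the ratios in $\Delta_n$. Replace $g$ by its tangent plane at $X_{t_i}$. On the ball, $\sqrt q$ times the error of this replacement is $O_P(M_nq^{3/2}\varrho_n^2)$, which is negligible. By **(C1)** and **(C6)**, the response vector is
$$Z_i\theta_i+\varsigma\zeta_i+\text{a negligible term}.$$
Here $\theta_i$ consists of the rescaled coefficients of the tangent plane and of $\lambda$. The vectors $\zeta_i$ are formed from increments of $W$, so they are i.i.d. $\mathsf N(0,I_{k'})$ and independent of $B$.

Let $Z_i^0$ be the design matrix computed from $B$. Then $Z_i-Z_i^0$ is negligible, and $\|Z_i^0\|$ and $|\zeta_i|$ are moderate. We claim that $\|(Z_i^{0\prime}Z_i^0)^{-1}\|$ is moderate too. Split the window into groups of $2d+1$ blocks, and form the square design matrix of each group with the origin at its own start. These matrices are i.i.d. As $q\to\infty$, they converge in law to the matrix with rows
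$$\Big(1,\ \int_{b-1}^bB(z)'\,dz,\ B(b)'-B(b-1)'\Big),\qquad 1\le b\le2d+1.$$
Its random entries have a joint density, so it is almost surely invertible. Thus, for some $c>0$, each group has smallest singular value above $c$ with probability at least $1/2$. Since $k'/\ell\to\infty$, with probability tending to one every window contains such a group. Moving the origin to the start of the window multiplies the matrix by one with moderate norm and moderate inverse. This proves the claim.

Let $\Gamma_i$ be the leading $(d+1)\times(d+1)$ block of $(Z_i^{0\prime}Z_i^0)^{-1}$. Let $\Theta_i$ consist of the first $d+1$ entries of $(Z_i^{0\prime}Z_i^0)^{-1}Z_i^{0\prime}\zeta_i$. Both $\Gamma_i$ and $\Gamma_i^{-1}$ are moderate. Given $B$, the $\Theta_i$ are independent $\mathsf N(0,\Gamma_i)$ vectors. Hence the variables $Q_i=\Theta_i'\Gamma_i^{-1}\Theta_i$ are i.i.d. $\chi^2_{d+1}$.

Up to a negligible term, the residual variance in window $i$ is $\varsigma^2\chi^2_{k'-2d-1}/(k'-2d-1)$. It therefore equals $\varsigma^2(1+O_P(\ell^{-3/2}))$, uniformly in $i$. For $x=X_{t_i}+\sqrt q\,y$ with $|y|\le\varrho_n$, and $\mathbf v=(1,y')'$, it follows that
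$$\frac{\widehat g_i(x)-g(x)}{\widehat s_i(x)}=\big(1+O_P(\ell^{-3/2})\big)\frac{\mathbf v'\Theta_i}{(\mathbf v'\Gamma_i\mathbf v)^{1/2}}+\text{a negligible term}.$$
Every unit vector in $\mathsf R^{d+1}$ is within $2/\varrho_n$ of some $\pm\mathbf v/|\mathbf v|$ of this form. On the unit sphere, the last ratio has a moderate Lipschitz constant, and the maximum of its square is $Q_i$. Since $\max_iQ_i=O_P(\ell)$, we conclude that $\Delta_n^2=\max_{i\le N}Q_i+o_P(1)$. Finally,
$$\mathsf P\{Q_1>x\}\sim(x/2)^{(d-1)/2}e^{-x/2}\big/\Gamma\big((d+1)/2\big)\qquad\text{as }x\to\infty,$$
so that $N\,\mathsf P\{Q_1>c_N+2z\}\to e^{-z}$. □

## 6. Conclusion

Simultaneous inference in nonlinear cointegration does not require recurrence. When the higher derivatives of $g$ decay at infinity and the Brownian approximations are accurate enough, $g$ and its marginal effects can be covered along the observed path. The rate does not depend on the number of regressors, and their dependence on the errors may be arbitrary. In the Gaussian model with $d\ge\max(s,2)$, we have found the exact minimax rate and the exact amount of decay that is needed.

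The optimal power of $\log n$ for $2\le d<s$ remains open. Our conditions exclude regressors with drift, cointegration among the regressors, and unbounded heteroskedasticity. The constants have not been optimized, and we have not examined finite sample performance.
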